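\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lag}{\mathcal{L}}

\title{The multiplier-free complexity of approximate KKT pairs\\ in high-dimensional dual decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dual decomposition coordinates agents that share resources by observing their best responses to prices. On a fixed network, the bounds of Liu, Li and Shi give excess cost $\eps$ and constraint violation $\delta$ after $O(1/(\eps\delta^2))$ rounds, with constants free of the optimal multiplier. We determine how far this can be improved for convex problems with bounded resource use, when the bounds may not depend on the dimension. For cost and violation alone, $1/\eps$ can be replaced by $\log\log(1/\eps)$. Our main result concerns approximate KKT pairs, for which the Lagrangian suboptimality and the scalar complementarity $|\langle\lambda,h(x)\rangle|$ must also be at most $\eps$. Their multiplier-free complexity on every fixed network is $\Theta(1/(\eps\delta^2))$, so the optimal rate with a common tolerance is $t^{-1/3}$. The lower bound covers all randomized best-response methods with unrestricted messages, and a deterministic method attains it. On paths, cycles and square grids the bounds also match in the diameter. The hardest instances are strictly feasible but have exponentially large multipliers. If the initial dual level set has known radius $\Lambda$, a factor polylogarithmic in $\Lambda\delta/\eps$ suffices in place of $1/\eps$, and one logarithm is necessary until it reaches order $1/\eps$.
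\end{abstract}

\section{Introduction}
We study $n$ agents on a network who minimize the sum of their convex costs subject to shared resource constraints. In dual decomposition, each agent repeatedly computes its best response to a vector of prices. The prices are adjusted through communication, and an allocation is recovered by averaging the responses.

Most guarantees for such methods depend on the \emph{size of the multipliers}, usually bounded through a Slater point \cite{NO}. The dual is a problem with coupled costs. If resource use is bounded by $L$ and the network has diameter $\Delta$, the dual can be solved to accuracy $\eps$ on a ball of radius $\Lambda$ in $O(L^2\Lambda^2/\eps^2+\Delta L\Lambda/\eps)$ rounds. See \cite{LLZ,Scaman} for methods and \cite{AS,Scaman} for lower bounds. These estimates deteriorate as strict feasibility is lost, which is common in practice \cite{HHY}. Approximate Karush--Kuhn--Tucker (KKT) points nevertheless exist without any constraint qualification \cite{AMS}, so one may ask what it costs to find them.

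A second kind of guarantee is \emph{multiplier-free}. Building on \cite{NS}, Liu, Li and Shi \cite{LLS} proposed the distributed subgradient method with double averaging (${\rm DSA_2}$). On a fixed network, their Theorem 2 bounds the excess cost by $O(L^2/(\gamma\sqrt t))$ and the squared violation by $O(L^2/t+\gamma C/\sqrt t)$. Here $\gamma$ is a parameter, and $C$ is the increase in optimal cost caused by the shared constraints. Neither bound involves a multiplier. Tuning $\gamma$ gives excess cost $\eps$ and violation $\delta$ in $O(CL^2/(\eps\delta^2))$ rounds.

These bounds do not say that the prices support the allocation, that is, that each agent nearly best-responds and that the value of the excess demand nearly vanishes. Those two properties turn a nearly feasible allocation into an approximate KKT pair. We are not aware of earlier multiplier-free upper or lower bounds for computing such a pair from best responses.

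Put $B(\delta)=L^2/\delta^2+\Delta L/\delta$. Our results, summarized in Table \ref{tab}, are as follows.
\begin{itemize}
\item A KKT pair can be found in $O((C/\eps)B(\delta))$ rounds without any constraint qualification (Theorem \ref{thm:upper}). In high dimension, every randomized best-response method needs this many rounds, with $\Delta$ replaced by the largest distance between two quarters of the network (Theorem \ref{thm:lower}). Thus the trade-off in \cite{LLS} is exactly the optimal one for KKT pairs.
\item If the initial dual level set has known radius $\Lambda$, the factor $C/\eps$ can be replaced by a power of $\log(\Lambda\delta/\eps)$ (Theorem \ref{thm:log}). The usual polynomial dependence on $\Lambda$ is therefore avoidable.
\item For the weaker criteria of \cite{LLS}, a factor $\log\log(C/\eps)$ suffices (Proposition \ref{prop:weak}). All these upper bounds concern the final output. No deterministic method has a multiplier-free KKT rate at all of its test prices (Proposition \ref{prop:nonergodic}).
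\end{itemize}

\begin{table}[t]
\centering
\caption{Rounds in units of $B(\delta)$, with $\kappa=\log_2(\Lambda\delta/\eps)$. The lower bounds are for high dimension and small tolerances, on networks as in Corollary \ref{cor}.}
\label{tab}
\medskip
\begin{tabular}{|l|l|c|c|}
\hline
Criterion & Multiplier bound & Lower bound & Upper bound\\
\hline
Cost and violation & none & -- & $O(\log\log(C/\eps))$\\
KKT pair & none & $\Omega(C/\eps)$ & $O(C/\eps)$\\
KKT pair & $\Lambda$ & $\Omega(\min\{C/\eps,\kappa\})$ & $O(\min\{C/\eps,\kappa^4\log\kappa\})$\\
\hline
\end{tabular}
\end{table}

\emph{Notation}: Norms are Euclidean. Vector inequalities and the positive part $v_+$ are taken componentwise. For $c\ge0$ we write $Q(c,R)=\{\mu\ge0:\|\mu-c\|\le R\}$. Constants in $O$, $\Omega$ and $\Theta$ are absolute unless the network is said to be fixed.

\section{Problem Statement and Preliminaries}

\subsection{Problem statement}
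The agents are the vertices of a connected graph of diameter $\Delta$. They solve
\begin{equation}\label{problem}
\min_{x_i\in\mathcal X_i}\ f(x)=\frac1n\sum_{i=1}^nf_i(x_i)\qquad\text{subject to}\qquad h(x)=\frac1n\sum_{i=1}^nh_i(x_i)\le0 .
\end{equation}
Each $\mathcal X_i$ is compact and convex, and $f_i$ and the $m$ components of $h_i$ are continuous and convex. Let $\Lag(x,\lambda)=f(x)+\langle\lambda,h(x)\rangle$ and
\[
q_i(\lambda)=\min_{x_i\in\mathcal X_i}\big\{f_i(x_i)+\langle\lambda,h_i(x_i)\rangle\big\},\qquad q=\frac1n\sum_{i=1}^nq_i .
\]
A minimizer in the definition of $q_i(\lambda)$ is a \emph{best response} to $\lambda$.

\begin{assumption}\label{as:1}
Problem \eqref{problem} is feasible, its optimal value satisfies $f^*\le q(0)+C$, and $\|h_i\|\le L$ on $\mathcal X_i$ for every $i$.
\end{assumption}
Each $q_i$ is then concave and $L$-Lipschitz, and weak duality gives $q\le q(0)+C$ on $\R^m_+$.

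\begin{assumption}\label{as:2}
Every $\lambda\ge0$ with $q(\lambda)\ge q(0)$ satisfies $\|\lambda\|\le\Lambda$.
\end{assumption}
We allow $\Lambda=\infty$, which is the multiplier-free case. A finite $\Lambda$ exists exactly when Slater's condition holds. Indeed, $h(\bar x)\le-\xi\mathbf 1$ with $\xi>0$ permits $\Lambda=(f(\bar x)-q(0))/\xi$ \cite{NO}. Without a Slater point, separation gives a nonzero $\lambda\ge0$ with $\langle\lambda,h(x)\rangle\ge0$ for all $x$, and then $q\ge q(0)$ on the whole ray through $\lambda$.

For $x\in\prod_i\mathcal X_i$ and $\lambda\ge0$, we call $(x,\lambda)$ an \emph{$(\eps,\delta)$-KKT pair} if
\begin{equation}\label{kkt}
\Lag(x,\lambda)-q(\lambda)+|\langle\lambda,h(x)\rangle|\le\eps,\qquad\|h(x)_+\|\le\delta .
\end{equation}
The left side of the first inequality is the \emph{residual}. It bounds $|f(x)-q(\lambda)|$, and hence the excess cost $f(x)-f^*$.

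A \emph{best-response method} works in rounds. In each round, agent $i$ chooses a test price in $\R^m_+$ and receives a best response $x_i$ together with $f_i(x_i)$ and $h_i(x_i)$. It then sends arbitrary messages to its neighbors. The rule that breaks ties is part of the instance, and there is no other access to $\mathcal X_i,f_i,h_i$. The agents know the graph and the parameters, and may share random bits.

Let $T_\Lambda(\eps,\delta)$ be the least number of rounds in which some method outputs an $(\eps,\delta)$-KKT pair with probability at least $1/2$ on every instance, of any dimension, that satisfies Assumptions \ref{as:1} and \ref{as:2}.

\subsection{Cuts and the dual problem on a ball}
Suppose that each agent puts convex weights $\omega_{ik}$ on its past responses $x_i^k$. We call the affine function
\[
\ell(\mu)=\frac1n\sum_{i,k}\omega_{ik}\big(f_i(x_i^k)+\langle\mu,h_i(x_i^k)\rangle\big)
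\]
a \emph{cut}, and $x_i=\sum_k\omega_{ik}x_i^k$ its allocation. Every cut lies above $q$, and convex combinations of cuts are cuts. Define
\[
v(\ell)=\|(\nabla\ell)_+\|,\qquad p(\ell,\lambda)=\ell(\lambda)-\ell(0).
\]

\begin{lemma}\label{lem:kkt}
1) If $(x,\lambda)$ is an $(\eps,\delta)$-KKT pair, then
\begin{equation}\label{necessary}
q(\vartheta\lambda+w)\le q(\lambda)+\eps+\delta\|w\|\qquad\text{for all }\vartheta\in[0,2],\ w\ge0 .
\end{equation}
2) The allocation $x$ of a cut $\ell$ satisfies $f(x)\le\ell(0)$ and $\|h(x)_+\|\le v(\ell)$. Its residual at any $\lambda\ge0$ is at most $\ell(\lambda)-q(\lambda)+|p(\ell,\lambda)|$.
\end{lemma}
\begin{proof}
For 1), use $q(\vartheta\lambda+w)\le\Lag(x,\lambda)+(\vartheta-1)\langle\lambda,h(x)\rangle+\langle w,h(x)_+\rangle$. For 2), convexity gives $f(x)\le\ell(0)$ and $h(x)\le\nabla\ell$. The residual equals $\max\{\Lag(x,0),\Lag(x,2\lambda)\}-q(\lambda)$. It is therefore at most $\max\{\ell(0),\ell(2\lambda)\}-q(\lambda)$, which is the stated bound.
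\end{proof}

Our only imported complexity result is gradient sliding \cite[Corollary 1(a)]{Lan}. Consider minimizing $F+G$ over a closed convex subset of a Euclidean space, starting within distance $R$ of a minimizer. Let $F$ be convex with a $\beta$-Lipschitz gradient, and let $G$ be convex with subgradients bounded by $M$. Gradient sliding deterministically reaches accuracy $\eta$ with $N=O(1+\sqrt{\beta R^2/\eta})$ gradients of $F$ and $O(N+M^2R^2/\eta^2)$ projected subgradient steps for $G$. The next lemma combines it with a consensus penalty, as in \cite{GDG}, and extracts an accuracy certificate in the spirit of \cite{NOR}.

\begin{lemma}[Ball solver]\label{lem:ball}
Let Assumption \ref{as:1} hold, let $\Phi$ be a known convex $L$-Lipschitz function, and let $c\ge0$ and $0<\eta\le LR$. In $O(B(\eta/R))$ rounds, all agents can obtain a point $\lambda\in Q(c,R)$, the value $q(\lambda)$, and a cut $\ell$ with
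\[
\ell(\mu)-\Phi(\mu)\le q(\lambda)-\Phi(\lambda)+\eta\qquad\text{for all }\mu\in Q(c,R).
\]
\end{lemma}
\begin{proof}
Write $Q=Q(c,R)$ and equip $Q^n$ with $\|\mathbf u\|^2=\frac1n\sum_i\|u_i\|^2$. Let $\bar u$ be the mean of the $u_i$, $M=2L$ and $\beta=M^2/\eta$. Starting from $(c,\dots,c)$, run gradient sliding to accuracy $\eta/2$ on
\[
F(\mathbf u)=\frac{\beta}{2n}\sum_i\|u_i-\bar u\|^2,\qquad G(\mathbf u)=\frac1n\sum_i(\Phi-q_i)(u_i).
\]
Each of the $O(LR/\eta)$ gradients of $F$ takes at most $\Delta$ rounds. Each of the $O(L^2R^2/\eta^2)$ subgradient steps separates over the agents and takes one round. Since $Mz\le\beta z^2/2+\eta/2$ for all $z$, we have $(\Phi-q)(\bar u)\le F(\mathbf u)+G(\mathbf u)+\eta/2$. So the mean $\lambda$ of the output maximizes $q-\Phi$ on $Q$ to within $\eta$.

All agents now query $\lambda$ and exchange the values they have observed. Let $\check q_i$ be the minimum of the affine functions observed by agent $i$, and let $\check q$ be the mean of the $\check q_i$. The run above is also a valid run for the functions $\check q_i$, and $\check q(\lambda)=q(\lambda)$. Hence $\max_Q(\check q-\Phi)\le q(\lambda)-\Phi(\lambda)+\eta$. By the minimax theorem, some cut satisfies $\max_Q(\ell-\Phi)=\max_Q(\check q-\Phi)$. Computing it needs no further rounds.
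\end{proof}

\section{A Lower Bound for All Best-Response Methods}
By \eqref{necessary}, doubling a KKT price gains at most $\eps$. We build a dual function that gains $4\eps$ per doubling along a sharp hidden ridge, for $K$ doublings. A KKT price must then lie near the far end of the ridge. Reaching it requires about $K$ bits of the ridge's direction, and each bit is expensive.

\subsection{Construction of the instances}
Let $\Delta_0$ be the largest graph distance between two sets $\mathcal V_0,\mathcal V_1$ of at least $n/4$ agents each. Rescaling $h$ and $\lambda$, we take $L=1$. Assume $\delta\le1/2400$ and $K\ge5$, and set
\[
\theta=1200\delta\le\tfrac12,\qquad R=\eps/\delta,\qquad S=(2^K-1)R .
\]
We use two families of seminorms $G_k$ on $\R^N$, with $N$ fixed below. Agent $i$ holds a set $I_i$ of indices.
\begin{enumerate}
\item[(a)] Let $\rho=\sqrt{1-\theta^2}$ and $G_k(e)^2=e_k^2+\theta^2\sum_{j<k}e_j^2$. Every agent holds $1,\dots,N$. An \emph{epoch} is one round, and $\pi=1$.
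\item[(b)] If $\Delta_0\ge1$, let $\rho=1-\theta$ and $G_k(e)^2=\frac12\sum_j(e_j-\rho e_{j-1})^2$. The sum is over $1\le j\le k$ with $j\equiv k\pmod 2$, and $e_0=0$. Agents in $\mathcal V_1$ hold the odd indices, those in $\mathcal V_0$ the even ones, and the others none. An epoch is $\Delta_0$ rounds, and $\pi=2$.
\end{enumerate}
In both cases $G_k(e)\le\|e\|$, and $G_k$ depends only on $e_1,\dots,e_k$. We put $G_0=0$.

Let $J$ be the largest integer with $\rho^J\ge2^{2-K}$. Since $\ln(1/\rho)$ is at most $\theta^2$ in (a) and $2\theta$ in (b),
\begin{equation}\label{J}
J\ge K/(5\theta^2)\ \text{ in (a)},\qquad J\ge K/(10\theta)\ \text{ in (b)}.
\end{equation}
Set $N=2J$ and $a_k=\frac12\sqrt{1-\rho^2}\,\rho^{k-1}$ for $k\le N$, so that $\|a\|\le1/2$. Since $\rho\ge1/2$, we have $\rho^J<2^{3-K}\le1/4$. Hence
\begin{equation}\label{alpha}
\alpha:=\|(a_k)_{k>J}\|=\tfrac12\rho^J\sqrt{1-\rho^{2J}}\ge1.9\cdot2^{-K}.
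\end{equation}
Put $\sigma=\delta\alpha/N$.

Let $V\in\R^{d\times N}$ have orthonormal columns $v_1,\dots,v_N$, and let $m=2d+1$. Write $\lambda=(s,y)$ with $s\in\R$ and $y=(y^+,y^-)\in\R^d\times\R^d$. Put $z=V^{\rm T}(y^+-y^-)$ and $e=z-sa$. The local dual functions are $q_i(\lambda)=\varphi(s)-H_i(\lambda)$, where
\begin{align*}
\varphi(s)&=\min\big\{4\eps\log_2(1+s/R),\ 4\eps K-\delta(s-S)\big\},\\
H_i(\lambda)&=\tfrac18\max\Big\{0,\ 2(\|y\|-s),\ \max_{k\in I_i}\big(G_k(e)-k\sigma s\big)\Big\}.
\end{align*}
We call $G_k(e)-k\sigma s$ \emph{piece $k$}. On $[0,\infty)$, $\varphi$ is concave with slopes in $[-\delta,6\delta]$. It equals its logarithmic branch on $[0,S]$ and has maximum $4\eps K$ at $S$. On $\R^m$, $H_i$ is convex, nonnegative, positively homogeneous and $\frac12$-Lipschitz.

To realize $q_i$, let $P$ be the closed convex hull of the (intercept, slope) pairs of the lines supporting $\varphi$ at points $s>0$. Take $\mathcal X_i=P\times\partial H_i(0)$. For $x_i=(\beta_0,\beta_1,g)$ set $f_i(x_i)=\beta_0$ and $h_i(x_i)=(\beta_1,0)-g$. The best response to $\lambda$ consists of a supporting line at $s$, chosen independently of $V$, and the least-norm element $g$ of $\partial H_i(\lambda)$.

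\begin{lemma}\label{lem:instance}
If $4\eps K\le C$ and $2^{K+2}R\le\Lambda$, these instances satisfy Assumptions \ref{as:1} and \ref{as:2}. Moreover, with $H=\frac1n\sum_iH_i$ and $D=\|e\|+(\|y\|-s)_+$,
\begin{equation}\label{sharp}
H(\lambda)\ge12\delta D-\delta\alpha s\qquad\text{for all }\lambda\ge0 .
\end{equation}
\end{lemma}
\begin{proof}
We have $\|h_i\|\le6\delta+\frac12\le1$ and $q(0)=0$. The choice $x_i=(4\eps K,0,0)$ is feasible, so Assumption \ref{as:1} holds. If $q(\lambda)\ge0$, then $s\le S+4KR$ and $\frac14(\|y\|-s)\le H(\lambda)\le4\eps K$. Thus $\|y\|\le s+KR$ and $\|\lambda\|\le(2^{K+1}+9K)R\le2^{K+2}R$.

In (a), $G_N(e)\ge\theta\|e\|$. In (b), the vector $(e_j-\rho e_{j-1})_j$ has norm at least $\theta\|e\|$, so $G_N(e)+G_{N-1}(e)\ge\theta\|e\|/\sqrt2$. Since each group contains at least a quarter of the agents, both cases give $H\ge\frac\theta{46}\|e\|-N\sigma s$. Averaging this with $H\ge\frac14(\|y\|-s)_+$ yields \eqref{sharp}.
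\end{proof}

\subsection{Information analysis}
Call $\lambda\ge0$ \emph{$j$-blind} if $\|(z_k)_{k>j}\|\le\sigma\|y\|/12$.

\begin{lemma}\label{lem:blind}
Let a method run for $T$ rounds, spanning at most $J$ epochs. Let $d\ge1440N(nT+1)/\sigma^2$ and let $V$ be uniformly random. With probability at least $9/10$, the output price is $J$-blind.
\end{lemma}
\begin{proof}
We first show that deleting pieces with $k\ge j+2$ does not change the response to a $j$-blind price. At $\lambda=0$ the least-norm subgradient is always zero. If $\|y\|>3s$, then $2(\|y\|-s)>\|y\|+s\ge\|e\|$, so no piece is active.

In the remaining case $s>0$ and $\|y\|\le3s$. Then $e$ is within $\sigma s/4$ of a vector $e'$ with $e'_k=-sa_k$ for all $k>j$. For $k\ge j+2$ we have $e'_k=\rho e'_{k-1}$, which gives $G_k(e')=G_{k-\pi}(e')$ in both families. Hence $G_k(e)\le G_{k-\pi}(e)+\sigma s/2$, and piece $k$ is strictly below piece $k-\pi$. The latter is held by the same agent or is the constant $0$. So piece $k$ is inactive, as claimed.

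Now consider a \emph{truncated run}, in which responses during epoch $\nu$ use only the pieces $k\le\nu$. In this run, each query in epoch $\nu$ of an agent holding pieces is a function of the random bits and $v_1,\dots,v_j$, with $j$ as follows.
\begin{itemize}
\item In (a), $j=\nu-1$.
\item In (b), $j=\nu$ for the group that holds piece $\nu$.
\item In (b), $j=\nu-1$ for the other group. Indeed, $v_\nu$ first enters through responses to the first group in epoch $\nu$, and these cannot affect a query at distance $\Delta_0$ before the next epoch.
\end{itemize}
In each case, the pieces deleted from that agent have $k\ge j+2$. The output is a function of the random bits and $v_1,\dots,v_J$, and for it we take $j=J$.

Conditionally on the random bits and $v_1,\dots,v_j$, the mean of $\|(z_k)_{k>j}\|^2$ is at most $N\|y\|^2/d$. By Markov's inequality, each of these at most $nT+1$ prices fails to be $j$-blind with probability at most $144N/(d\sigma^2)$. So with probability at least $9/10$ none fails. On that event, induction over the rounds shows that the true run equals the truncated run.
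\end{proof}

\begin{lemma}\label{lem:notkkt}
A $J$-blind price belongs to no $(\eps,\delta)$-KKT pair.
\end{lemma}
\begin{proof}
Suppose that $\lambda$ is $J$-blind and satisfies \eqref{necessary}. For $b\in\R^d$ write $[b]=(b_+,(-b)_+)$, which has norm $\|b\|$. For $\vartheta\in\{1,2\}$ and $u\ge2\vartheta D$, let
\[
w=\vartheta\,(0,[-Ve])+u\,(1,[Va])\ge0 .
\]
Then $\|w\|\le2u$. At the point $\vartheta\lambda+w$, the vector $e$ vanishes and the first coordinate is $\vartheta s+u$. The $y$-part has norm at most $\vartheta(s+D)+u/2\le\vartheta s+u$. Every $H_i$ therefore vanishes there, and \eqref{necessary} reads
\begin{equation}\label{test}
\varphi(\vartheta s+u)\le\varphi(s)-H(\lambda)+\eps+2\delta u .
\end{equation}

Take $\vartheta=1$ and $u=2D$. The slopes of $\varphi$ are at least $-\delta$, so $H(\lambda)\le\eps+6\delta D$. With \eqref{sharp} this gives $6\delta D\le\eps+\delta\alpha s$. Blindness gives $D\ge\|e\|\ge\alpha s-\sigma(s+D)/12$. Since $\sigma\le\alpha\le1$, it follows that $D\ge\alpha s/2$. Hence $\delta\alpha s\le\eps/2$, and \eqref{alpha} yields
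\[
2s+R\le(1/\alpha+1)R\le S .
\]
Consequently $\varphi(2s+R)-\varphi(s)=4\eps$.

Now take $\vartheta=2$ and $u=4D+R$ in \eqref{test}. The slope bound and \eqref{sharp} give
\[
\varphi(2s+R)-\varphi(s)\le3\eps+12\delta D-H(\lambda)\le3\eps+\delta\alpha s\le\tfrac72\eps ,
\]
a contradiction.
\end{proof}

\subsection{The round lower bound}
\begin{theorem}\label{thm:lower}
Let $\delta\le L/2400$, $\eps\le C/20$ and $128\eps/\delta\le\Lambda\le\infty$. On every connected graph,
\[
T_\Lambda(\eps,\delta)=\Omega\left(\min\Big\{\frac C\eps,\ \log\frac{\Lambda\delta}\eps\Big\}\Big(\frac{L^2}{\delta^2}+\frac{\Delta_0L}\delta\Big)\right).
\]
The bound holds already for instances with linear $f_i,h_i$ that satisfy Slater's condition.
\end{theorem}
\begin{proof}
Take $K=\min\{C/(4\eps),\log_2(\Lambda\delta/\eps)-2\}\ge5$. By Lemma \ref{lem:instance}, the instances are admissible and have bounded dual level sets, so they are strictly feasible. Consider a method that stops within $J$ epochs. By Lemmas \ref{lem:blind} and \ref{lem:notkkt}, it fails with probability at least $9/10$ for random $V$, and hence for some fixed $V$. By \eqref{J}, family (a) gives the first term and family (b) the second.
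\end{proof}

\begin{remark}
Offsets and random hidden directions are classical devices \cite{Nem,WS}, and the odd--even splitting comes from \cite{AS,Scaman}. Lower bounds under error-bound conditions appear in \cite{Wang}, for one agent and methods confined to the span of past subgradients. The additional step here is the logarithmic ridge, which forces a method asked for accuracy $\eps$ to solve a sharp problem to accuracy $2^{-K}$. Both the multipliers and the dimension of our instances are exponential in $K$. After enlarging $d$, the proof for family (b) allows any fixed number of best responses per round.
\end{remark}

\section{Dual Decomposition with Price Rescaling}

\subsection{Development of the algorithm}
The lower bound suggests searching over multiples of the current price as well as over a small ball. Let $\eta=\eps/48$ and $R=\eps/\delta$. Given the current price $\lambda$, a \emph{probe at $t$} calls the ball solver with $\Phi=0$, center $(1+t)\lambda$, radius $R$ and accuracy $\eta$. It takes $O(B(\delta))$ rounds and returns a point $\mu_t$, a cut $\ell_t$ and the gain $g_t=q(\mu_t)-q(\lambda)$.

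A full line search over $t$ at every step would cost an extra logarithm. Algorithm \ref{alg} avoids it by carrying the search width $\tau$ from one step to the next. Adding a dilation variable to obtain an extra approximate identity is reminiscent of Jeanjean's device in critical point theory \cite{Jean}.

\begin{algorithm}[h]
\caption{Dual decomposition with price rescaling}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\lambda=0$ and $\tau=1$.
\LOOP
\STATE Probe at $t=\pm\tau/4$ and $t=\pm\tau/2$.
\IF{one of these probes has $g_t\ge\eta$}
\STATE Set $\lambda=\mu_t$ and $\tau=\min\{1,8\tau\}$.
\ELSIF{$g_{\tau/2}\le-2\eta$ and $g_{-\tau/2}\le-2\eta$}
\STATE Set $\tau=\tau/2$.
\ELSE
\STATE Leave the loop.
\ENDIF
\ENDLOOP
\STATE Recover a cut by bisection on $t\in[-\frac12,\frac12]$, as in the proof of Theorem \ref{thm:upper}. Output its allocation and $\lambda$.
\end{algorithmic}
\end{algorithm}

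\subsection{Convergence analysis}
For $t\ge-1$ define
\[
\phi_\lambda(t)=\max_{\mu\in Q((1+t)\lambda,R)}q(\mu)-q(\lambda).
\]
This function is concave, with $\phi_\lambda(0)\ge0$ and $\phi_\lambda(-1)\ge-C$. Each probe satisfies $\phi_\lambda(t)-\eta\le g_t\le\phi_\lambda(t)$.

\begin{lemma}\label{lem:loop}
Let Assumption \ref{as:1} hold and $\eps\le C$. The loop ends after $O(C/\eps)$ iterations, and at that point $\phi_\lambda\le22\eta$ on $[-1,1]$.
\end{lemma}
\begin{proof}
Each move of $\lambda$ increases $q$ by at least $\eta$, so there are at most $C/\eta$ moves. A halving requires $-\eta\ge\phi_\lambda(-\tau/2)\ge-C\tau/2$, so $\tau$ never falls below $\eta/C$. There are thus at most $3C/\eta+\log_2(C/\eta)$ halvings.

We claim that at all times
\begin{equation}\label{invariant}
\tau=1\qquad\text{or}\qquad\max\{\phi_\lambda(\tau),\phi_\lambda(-\tau)\}\le-\eta .
\end{equation}
A halving preserves this by its test. Consider a move to $\lambda'=(1+t)\lambda+w$, where $|t|\le\tau/2$ and $\|w\|\le R$. We may assume $8\tau<1$. If \eqref{invariant} fails after the move, some $\mu\in Q((1\pm8\tau)\lambda',R)$ has $q(\mu)>q(\lambda')-\eta\ge q(\lambda)$. We can write $\mu=(1+t')\lambda+w'$ with
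\[
|t'|=|t\pm8\tau(1+t)|\ge3\tau,\qquad\|w'\|\le3R .
\]
The point $\lambda+(\tau/|t'|)(\mu-\lambda)$ lies in one of the sets $Q((1\pm\tau)\lambda,R)$. By concavity its value is at least $q(\lambda)$. This contradicts \eqref{invariant} before the move.

When the loop ends, $\phi_\lambda(\pm\tau/4)<2\eta$, and $\phi_\lambda>-2\eta$ at one of $\pm\tau/2$. Say it is $\tau/2$; the other case is symmetric. Extending the chord through $0$ and $\tau/4$ gives $\phi_\lambda\le8\eta$ on $[\tau/4,\tau]$. Extending the chord through $\tau/4$ and $\tau/2$ gives $\phi_\lambda\le2\eta+5\cdot4\eta$ on $[-\tau,\tau/4]$. For $\tau<|t|\le1$, concavity and \eqref{invariant} give $\phi_\lambda(t)\le0$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let Assumption \ref{as:1} hold, $\eps\le C$ and $\delta\le L$. Algorithm \ref{alg} deterministically outputs an $(\eps,\delta)$-KKT pair in
\[
O\left(\frac C\eps\Big(\frac{L^2}{\delta^2}+\frac{\Delta L}\delta\Big)\right)
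\]
rounds. It needs no constraint qualification and no knowledge of $C$.
\end{theorem}
\begin{proof}
It remains to describe the recovery step. For a probe at $t\in[-\frac12,\frac12]$, consider the affine function
\[
A_t(u)=\ell_t((1+u)\lambda)+R\,v(\ell_t)-q(\lambda),
\]
whose slope is $p_t=p(\ell_t,\lambda)$. Lemmas \ref{lem:ball} and \ref{lem:loop} give $\ell_t\le q(\lambda)+23\eta$ on $Q((1+t)\lambda,R)$. Moving from the center in the direction $(\nabla\ell_t)_+$ shows that $A_t(t)\le23\eta$. Since $A_t(-1)\ge-C$, we also have $p_t\le2(C+23\eta)\le3C$.

If $p_{1/2}\ge0$, take $\ell=\ell_{1/2}$. If $p_{-1/2}\le0$, take $\ell=\ell_{-1/2}$. Otherwise bisect, keeping $t^-<t^+$ with $p_{t^-}>0\ge p_{t^+}$, until $p_{t^-}(t^+-t^-)\le\eta$. This takes $O(\log(C/\eta))$ probes. Both $A_{t^-}$ and $A_{t^+}$ are then at most $24\eta$ at $t^+$. Let $\ell$ be the convex combination of the two cuts with $p(\ell,\lambda)=0$.

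Since $v$ is convex, in every case $\ell((1+u)\lambda)+Rv(\ell)-q(\lambda)\le24\eta$ for $|u|\le\frac12$. That is,
\[
\big(\ell(\lambda)-q(\lambda)\big)+\tfrac12|p(\ell,\lambda)|+R\,v(\ell)\le\eps/2 .
\]
All three terms are nonnegative, so Lemma \ref{lem:kkt} gives \eqref{kkt}.
\end{proof}

\begin{corollary}\label{cor}
Let $\delta\le L/2400$ and $\eps\le C/20$. Suppose that $\Delta\delta\le L$, or that $\Delta=O(\Delta_0)$, as on paths, cycles and square grids. Then
\[
T_\infty(\eps,\delta)=\Theta\left(\frac C\eps\Big(\frac{L^2}{\delta^2}+\frac{\Delta L}\delta\Big)\right).
\]
\end{corollary}

\begin{remark}
On a fixed network, the small tolerances attainable in $t$ rounds are thus described, up to constants, by $\eps\delta^2\ge CL^2/t$. The residual and the quadratic penalty $\|h(x)_+\|^2$ can both be $O(1/\sqrt t)$, which are the exponents in \cite{LLS}. Neither can be made $o(1/\sqrt t)$ uniformly over the class while the other is kept. With $\eps/C=\delta/L$, the optimal rate is $t^{-1/3}$.
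\end{remark}

\begin{remark}
The scalar complementarity in \eqref{kkt} permits cancellation between resources. Theorem \ref{thm:lower} also applies when it is replaced by $\sum_j\lambda_j|h(x)_j|$, but our upper bounds do not. Our methods also use exact averaging and exchange observed costs, whereas ${\rm DSA_2}$ sends one $m$-vector per round.
\end{remark}

\section{Extension to Problems with Bounded Multipliers}
We now show that the logarithmic dependence on $\Lambda$ in Theorem \ref{thm:lower} is correct up to a fixed power. We find two nearly stationary prices, one where complementarity is not too negative and one where it is not too positive. The set of nearly stationary prices need not be convex, so we bisect between them one scale at a time.

Let $g=q-\Phi$, where $\Phi$ is a known convex $(L/2)$-Lipschitz function. Call $c\ge0$ \emph{$(\gamma,\zeta)$-stationary} if
\[
g(\mu)\le g(c)+\gamma+\zeta\|\mu-c\|\qquad\text{for all }\mu\ge0 .
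\]
Given an integer $K\ge1$, $\eta>0$ and $0<\zeta\le L/4$, set $\gamma_k=2^{K-k}\eta$ and $\zeta_k=(1+k/K)\zeta$ for $0\le k\le K$. A \emph{level-$k$ successor} of $c$ is a point that maximizes $g-\zeta_k\|\cdot-c\|$ on $\R^m_+$ to within $\gamma_k/2$. By the triangle inequality, any maximizer to within $\gamma_k$ is $(\gamma_k,\zeta_k)$-stationary.

A \emph{chain from level $k$} consists of points $c_k,\dots,c_K$, each $c_j$ with $j>k$ being a level-$j$ successor of $c_{j-1}$, and a cut $\ell$ with
\begin{equation}\label{certificate}
\ell(\mu)-\Phi(\mu)\le g(c_K)+3\eta+6\zeta\|\mu-c_K\|\qquad\text{for all }\mu\ge0 .
\end{equation}
Building a chain is a version of recursive regularization \cite{AZ,DD}, with the norm penalties of Ekeland's principle.

\begin{lemma}\label{lem:chain}
Any $(\gamma_k,\zeta_k)$-stationary point $c_k$ can be extended to a chain in $O(K^3B(\zeta))$ rounds. In every chain starting at such a point, $\|c_j-c_{j-1}\|\le3K\gamma_j/\zeta$.
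\end{lemma}
\begin{proof}
If $c$ is $(\gamma_{j-1},\zeta_{j-1})$-stationary, then
\[
g(\mu)-\zeta_j\|\mu-c\|\le g(c)+2\gamma_j-(\zeta/K)\|\mu-c\| .
\]
So all level-$j$ successors, including the exact maximizers, lie within $3K\gamma_j/\zeta$ of $c$. The ball solver finds one in $O(K^2B(\zeta))$ rounds.

The last point $c_K$ is $(\eta,2\zeta)$-stationary. One more call, on $Q(c_K,\eta/(2\zeta))$ with accuracy $\eta$, gives a cut with $\ell-\Phi\le g(c_K)+3\eta$ on that set. The function $\ell-\Phi$ is concave and is at least $g(c_K)$ at $c_K$. Extrapolating along rays from $c_K$ gives \eqref{certificate}.
\end{proof}

\begin{theorem}\label{thm:log}
Let Assumptions \ref{as:1} and \ref{as:2} hold with a known $\Lambda<\infty$. Let $\delta\le L$ and $\kappa=\log_2(\Lambda\delta/\eps)\ge2$. A deterministic method outputs an $(\eps,\delta)$-KKT pair in $O(\kappa^4\log\kappa\cdot B(\delta))$ rounds.
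\end{theorem}
\begin{proof}
Set $\eta=\eps/66$, $\zeta=\delta/96$ and $K=\lceil\kappa\rceil+5$, so that $\gamma_0\ge31\zeta\Lambda$.

\emph{Step 1: two endpoints.} One call of the ball solver gives $\bar\lambda\in Q(0,\Lambda)$ with $q(\bar\lambda)\ge\sup q-\zeta\Lambda$. Let $\Phi=0$, or let $\Phi=10\zeta\|\cdot-c\|$ with $\|c\|\le2\Lambda$. Then $\sup g-g(\bar\lambda)\le31\zeta\Lambda$, so Lemma \ref{lem:chain} extends $\bar\lambda$ to a chain from level $0$. We call its last point and its cut the \emph{output for $\Phi$}.

Let $(a,\ell_a)$ be the output for $10\zeta\|\cdot\|$. Taking $\mu=0$ in \eqref{certificate} gives $\ell_a(0)\le q(a)+3\eta$, so $p(\ell_a,a)\ge-3\eta$.

Let $(\lambda_0,\ell_0)$ be the output for $\Phi=0$. Write $p_j=p(\ell_j,\lambda_j)$ and $r_j=\|\lambda_j\|$. While $p_{j-1}>8\eta$, let $(\lambda_j,\ell_j)$ be the output for $10\zeta\|\cdot-2\lambda_{j-1}\|$. If $p_j>8\eta$, then \eqref{certificate} at $\mu=\lambda_j$ gives
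\[
q(0)\le\ell_j(0)\le q(\lambda_j)-5\eta .
\]
Hence $r_j\le\Lambda$, and the next penalty is admissible. For $j\ge1$ put $d_j=\|\lambda_j-2\lambda_{j-1}\|$. By \eqref{certificate}, $\ell_j(2\lambda_{j-1})\le q(\lambda_j)+3\eta-4\zeta d_j$. Averaging the two bounds on $\ell_j$, we obtain
\[
q(\lambda_{j-1})\le\ell_j(\lambda_{j-1})\le q(\lambda_j)-\eta-2\zeta d_j .
\]

Suppose that $p_0,\dots,p_k>8\eta$ with $k\ge1$. Summing, and using the $(\eta,2\zeta)$-stationarity of $\lambda_0$, gives $\sum_{j=1}^kd_j\le r_k+r_0$. Since $d_j\ge2r_{j-1}-r_j$, this implies $\sum_{j<k}r_j\le2r_k$. By induction $r_k\ge\frac12(\frac32)^{k-1}r_0$. Also, \eqref{certificate} at $2\lambda_0$ gives $r_0\ge5\eta/(6\zeta)$. Since $r_k\le\Lambda$, the process stops after $O(K)$ outputs, at a pair $(b,\ell_b)$ with $p(\ell_b,b)\le8\eta$.

This step takes $O(K^4B(\delta))$ rounds. Lemma \ref{lem:chain} gives $\|a-b\|\le6K2^K\eta/\zeta$. By \eqref{certificate},
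\begin{equation}\label{ends}
q(\mu)\le\ell_c(\mu)\le q(c)+3\eta+16\zeta\|\mu-c\|\qquad(c\in\{a,b\},\ \mu\ge0).
\end{equation}

\emph{Step 2: bisection at every level.} From now on $\Phi=0$, and chains use the parameters $\eta'=6\eta$, $\zeta'=16\zeta$ and $K'$. Here $K'\ge K$ is the least integer with $2^{K'}\eta'\ge3\eta+\zeta'\|a-b\|$, so $K'=O(K)$. Denote the corresponding sequences by $\gamma'_k$ and $\zeta'_k$.

At level $k$ we keep two chains, $(a_k,\dots,a_{K'};\ell_A)$ and $(b_k,\dots,b_{K'};\ell_B)$, with two properties:
\begin{enumerate}
\item[(i)] every point of the segment $[a_k,b_k]$ is $(\gamma'_k,\zeta'_k)$-stationary;
\item[(ii)] $p(\ell_A,a_{K'})\ge-2\eta'$ and $p(\ell_B,b_{K'})\le2\eta'$.
\end{enumerate}
By \eqref{ends}, the constant sequences at $a$ and $b$, with the cuts $\ell_a$ and $\ell_b$, are chains from level $0$. They satisfy (ii). Property (i) follows by taking convex combinations of the two inequalities \eqref{ends} and using the choice of $K'$.

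At level $k$, extend the midpoint of $[a_k,b_k]$ to a chain. It replaces the first chain if its value of $p$ is nonnegative, and the second otherwise. This preserves (i) and (ii). Repeat until $\|a_k-b_k\|\le\gamma'_k/(16\zeta')$.

If $k<K'$, the functions $q-\zeta'_{k+1}\|\cdot-a_k\|$ and $q-\zeta'_{k+1}\|\cdot-b_k\|$ now differ by at most $\gamma'_{k+1}/4$ everywhere. So both $a_{k+1}$ and $b_{k+1}$ maximize the first function to within $\gamma'_{k+1}$. By concavity, so does every point between them. Thus (i) holds at level $k+1$, and we drop the first point of each chain.

By Lemma \ref{lem:chain}, each level starts with a segment of length $O(K'\gamma'_k/\zeta')$ and needs $O(\log K')$ new chains. The step therefore takes $O(K^4\log K\cdot B(\delta))$ rounds.

\emph{Step 3: mixing.} Put $\lambda=a_{K'}$ and $\lambda'=b_{K'}$. Then $\|\lambda-\lambda'\|\le\eta'/(16\zeta')$, and $\lambda$ is $(\eta',2\zeta')$-stationary. By \eqref{certificate}, both $\ell=\ell_A$ and $\ell=\ell_B$ satisfy
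\begin{equation}\label{final}
\ell(\mu)\le q(\lambda)+5\eta'+6\zeta'\|\mu-\lambda\|\qquad(\mu\ge0).
\end{equation}
Also $\ell_B(\lambda)\le q(\lambda')+4\eta'\le\ell_B(\lambda')+4\eta'$, so $p(\ell_B,\lambda)\le6\eta'$. Since $p(\ell_A,\lambda)\ge-2\eta'$, some convex combination $\ell$ has $|p(\ell,\lambda)|\le6\eta'$. It satisfies \eqref{final}, and sending $\mu$ to infinity along $(\nabla\ell)_+$ gives $v(\ell)\le6\zeta'=\delta$. By Lemma \ref{lem:kkt}, the residual is at most $11\eta'=\eps$.
\end{proof}

\section{Relation to the Guarantees of ${\rm DSA_2}$}
The guarantees in \cite{LLS} differ from ours in two ways. They do not include the KKT residual, and their dual bound is non-ergodic, meaning that it holds at the test prices. We examine each difference.

First, without the residual the factor $C/\eps$ almost disappears. The proof bisects on the logarithm of a radius, an idea used in parameter-free optimization \cite{CH}.

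\begin{proposition}\label{prop:weak}
Let Assumption \ref{as:1} hold, $\eps\le C$ and $\delta\le L$. In $O(B(\delta)\log\log(16C/\eps))$ rounds, a deterministic method finds $x$ and $\lambda\ge0$ with $f(x)\le q(\lambda)+\eps\le f^*+\eps$ and $\|h(x)_+\|\le\delta$.
\end{proposition}
\begin{proof}
Let $R_k=2^k\eps/\delta$ for $0\le k\le K=\lceil\log_2(2C/\eps)\rceil$. The ball solver on $Q(0,R_k)$, with $\Phi=0$ and accuracy $\delta R_k/2$, returns $\lambda_k$ and $\ell_k$ with
\[
\ell_k(0)+R_kv(\ell_k)\le q(\lambda_k)+\delta R_k/2 .
\]
If $v(\ell_0)\le\delta$, we are done by Lemma \ref{lem:kkt}. Otherwise note that $v(\ell_K)\le C/R_K+\delta/2\le\delta$. A binary search then finds $k$ with $v(\ell_k)>\delta\ge v(\ell_{k+1})$. Mix these two cuts with the weights that average their values of $v$ to $\delta$. The mixture satisfies $v(\ell)\le\delta$ and
\[
\ell(0)+R_k\delta\le\max\{q(\lambda_k),q(\lambda_{k+1})\}+\delta R_k .
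\]
Output its allocation and the better of the two prices.
\end{proof}

Second, a multiplier-free KKT guarantee cannot be non-ergodic for a deterministic method. This applies in particular to ${\rm DSA_2}$ with any parameter sequence.

\begin{proposition}\label{prop:nonergodic}
Fix a network, a deterministic best-response method, and sequences $\eps_t,\delta_t\to0$. There is an instance satisfying Assumption \ref{as:1} with $m=L=C=1$ on which, in some round $t$, a test price belongs to no $(\eps_t,\delta_t)$-KKT pair.
\end{proposition}
\begin{proof}
All agents will have the same dual function, the minimum of finitely many lines with slopes in $[0,1]$. It is realized by letting $\mathcal X_i$ be the convex hull of their (intercept, slope) pairs. The lines will include the constant $1$, and $q(0)=0$, so Assumption \ref{as:1} will hold.

Choose $t_0$ with $\eps_t<1/4$ for all $t\ge t_0$. Start with $\tilde q(s)=s$ and answer the queries one at a time by active lines, repeating the answer when a price is repeated. Let $M$ be the largest price answered so far, initially $0$. Before round $t_0$, when a price $s>M$ arrives, add a line through $(M,\tilde q(M))$ with a smaller positive slope, chosen so that $\tilde q(s)<1/4$. Earlier answers remain valid. Let $\gamma>0$ be the last slope. By concavity, every price $s$ tested before round $t_0$ has $\gamma s<1/4$.

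From round $t_0$ on, answer according to $\tilde q$ as long as the prices satisfy $\gamma s<1/4$. All such prices have $\tilde q(s)<1/2$.

If a price with $\gamma s\ge1/4$ arrives, then $s>M$. Add the line through $(M,\tilde q(M))$ with slope $1/(4s)\le\gamma$, and add the constant $1$. Then $q(2s)-q(s)=1/4>\eps_t$, which violates \eqref{necessary}.

If no such price ever arrives, the whole run is consistent with $q=\min\{\tilde q,1\}$. Every test price then has $q(s+1/\gamma)-q(s)>1/2$. This violates \eqref{necessary} once $\eps_t+\delta_t/\gamma<1/2$.
\end{proof}

\section{Conclusion}
On a fixed network and in unrestricted dimension, best-response methods need $\Theta(CL^2/(\eps\delta^2))$ rounds to find an approximate KKT pair without a bound on the multipliers. The trade-off in \cite{LLS} is therefore far from optimal for cost and violation alone, and exactly optimal once the prices must support the allocation. Two gaps remain. For finite $\Lambda$, the power of the logarithm lies between those in Theorems \ref{thm:lower} and \ref{thm:log}. On graphs with $\Delta_0$ much smaller than $\Delta$, the exact communication term is also open.

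\end{document}
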